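# Supervisory Control of Probabilistic Discrete Event Systems by Supervisors That Remember Their Random Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact control of probabilistic discrete event systems (PDESs) under partial observation is studied for supervisors that may remember their own random choices. For independently drawn choices, Deng, Yang and Qiu characterized the achievable specifications by two polynomially verifiable conditions. With memory, the achievable parameter sets of rationally parametrized finite-state specifications are shown to be exactly the effectively closed subsets of the unit cube. If disabled events are blocked, every such set arises from a plant with at most two unobservable events per run, whose use of controllable events is known with a delay of one observation. If the enabled events are renormalized, as in the model of Lawford and Wonham, every such set arises even when all controllable events are observable. In both models, exact control is undecidable for a fixed plant. In the blocking model, exact control is proved decidable for delay zero. In the same model, optimal control is solved to any precision for all plants of bounded delay: whenever the specification can be met within some finite factor per transition, one can compute a finite-state supervisor that generates exactly the legal strings and comes arbitrarily close to the best factor.

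## 1 Introduction

Supervisory control of discrete event systems originates with Ramadge and Wonham [1]. Its basic question is whether some supervisor makes a plant generate exactly a given language. Under partial observation, the answer is given by controllability and observability [2], [3].

For a *probabilistic discrete event system* (PDES), the specification also prescribes the probability of each string. Lawford and Wonham [4] introduced supervisors that disable events at random, with the enabled events renormalized. Their exact problem is solved in [4], [5], and closest approximations are studied in [6]. Kumar and Garg [7] considered control between two bounds. These works assume full observation. Chattopadhyay and Ray [8] allowed partial observation, but their aim was to optimize a language measure.

Deng, Yang and Qiu [9] took up the exact problem under partial observation, in a model where disabled events are blocked. Their *probabilistic P-supervisor* assigns a distribution on control patterns to each observation. They proved that one exists if and only if the specification is probabilistic controllable and observable, and they verified both conditions in polynomial time. A decentralized version appears in [10].

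A probabilistic P-supervisor draws its patterns independently, so it makes no use of the commands it has already issued. A controller always has access to those commands, and they carry information about events it cannot see. In nonprobabilistic control, nondeterministic supervisors exploit this information [11], [12]. We ask which probabilistic specifications become achievable when it may be used, and obtain three results.

1. **Universality.** The achievable parameter sets of rationally parametrized specifications are exactly the effectively closed sets (Theorem 1). This holds in the model of [9] and in that of [4]. Thus exact control is undecidable for a fixed plant, and it may require infinite memory.
2. **Sharp thresholds in the blocking model.** Universality needs only two controllable events per run, and only *delay* one, where the delay measures how long the use of a controllable event can remain uncertain. With one controllable event per run, the conditions of [9] remain exact (Proposition 1). With delay zero, the problem is decidable (Theorem 2).
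3. **Optimal control in the blocking model.** For plants of bounded delay, finite-state supervisors come within any factor $1+\tau$ per transition of the tolerance attained by an arbitrary supervisor. They generate no illegal string, and they can be computed (Theorem 3).

The closest undecidability result we know is due to Fijalkow, Kiefer and Shirmohammadi [13]: one cannot decide whether a labelled Markov decision process can reproduce the traces of a Markov chain. Their reduction puts a probabilistic automaton inside the process, whose state is not determined by the trace. Here the trace determines the state. In our blocking construction, even the observation determines all but the last three events. For reward objectives, such delayed information gives an ordinary finite Markov decision process [14].

Our proof therefore forces a computation to take place in the supervisor's memory. The computation is secret-shared, so that the probabilities which the specification must prescribe do not depend on its progress. This use of shares is borrowed from private circuits [15], and a related idea gives hardness of the quantum marginal problem [16]. In form, Theorem 1 is analogous to the realization of effective convex sets by marginals of multidimensional shift-invariant measures [17].

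Section 2 fixes notation, and Section 3 defines the supervisors. Section 4 proves the universality theorem. Section 5 treats synthesis and optimal control, and Section 6 concludes. A matrix construction is given in Appendix A.

## 2 Notation and Preliminaries

**Definition 1.** A PDES is a tuple $G=(X,x_0,\Sigma,\delta,\rho)$. Here $X$ and $\Sigma$ are finite, and $\delta:X\times\Sigma\to X$ is a partial function. The transition probabilities $\rho(x,\sigma)\ge0$ are positive exactly where $\delta$ is defined, and $\sum_\sigma\rho(x,\sigma)\le1$. If equality holds at every state, $G$ is *nonterminating*. The language of $G$ is given by
$$L_G(\epsilon)=1,\qquad L_G(s\sigma)=L_G(s)\,\rho(\delta(x_0,s),\sigma),$$
with value $0$ on strings that $G$ cannot execute.

Plants and specifications are PDESs with rational probabilities, except for the parametrized specifications of Section 4. We write $\operatorname{supp}L=\{s:L(s)>0\}$, and $L(\sigma|s)=L(s\sigma)/L(s)$ for $s\in\operatorname{supp}L$. Strings in the support of the specification are *legal*. Following [9], $L\subseteq L_G$ means that $\operatorname{supp}L\subseteq\operatorname{supp}L_G$ and $L(\sigma|s)\le L_G(\sigma|s)$.

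The alphabet is partitioned into controllable and uncontrollable events, $\Sigma_c$ and $\Sigma_{uc}$, and into observable and unobservable events, $\Sigma_o$ and $\Sigma_{uo}$. The projection $P$ erases unobservable events. The set of control patterns is $\Theta=\{\theta:\Sigma_{uc}\subseteq\theta\subseteq\Sigma\}$. A pattern acts by one of two rules, in which $[\cdot]$ is an indicator:
$$\rho_\theta(x,\sigma)=\rho(x,\sigma)[\sigma\in\theta]\quad\text{(blocking [9])},$$
$$\rho_\theta(x,\sigma)=\frac{\rho(x,\sigma)[\sigma\in\theta]}{\sum_{\sigma'\in\theta}\rho(x,\sigma')}\quad\text{(renormalizing [4])}.$$
We use the second rule only for nonterminating plants with an uncontrollable transition at every state.

By [9, Theorems 1 and 2], the following are equivalent for $L\subseteq L_G$.

- $L$ is generated by a probabilistic P-supervisor.
- There are scaling factors $K(t,\sigma)\in[0,1]$, equal to $1$ on $\Sigma_{uc}$, with $L(\sigma|s)=L_G(\sigma|s)K(P(s),\sigma)$.
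- $L$ is *probabilistic controllable*, meaning $L(\sigma|s)=L_G(\sigma|s)$ for legal $s$ and $\sigma\in\Sigma_{uc}$. It is also *probabilistic observable*, meaning $L_G(\sigma|s)L(\sigma|s')=L_G(\sigma|s')L(\sigma|s)$ for $\sigma\in\Sigma_c$ and legal $s,s'$ with $P(s)=P(s')$.

**Definition 2.** For $\nu\in\mathbb N^{d+2}$ with $\nu_0\ge1$, let $O_\nu$ be the open ball $\{p\in\mathbb R^d:\sum_{k=1}^d(\nu_0p_k-\nu_k)^2<\nu_{d+1}^2\}$. A set $C\subseteq[0,1]^d$ is *effectively closed* if $C=[0,1]^d\setminus\bigcup_{\nu\in\mathcal N}O_\nu$ for a recursively enumerable set $\mathcal N$.

Three classical theorems will be used.

- The first-order theory of the real field is decidable (Tarski [18]).
- Every recursively enumerable $\mathcal N\subseteq\mathbb N^a$ equals $\{\nu:\exists y\in\mathbb N^b\ \chi(\nu,y)=0\}$ for some integer polynomial $\chi$ (Davis, Putnam, Robinson and Matiyasevich [19]).
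- A rational doubly stochastic matrix is a rational convex combination of permutation matrices (Birkhoff [20]).

## 3 Partial-Observation Supervisors with Memory

**Definition 3.** A *supervisor* is a family $S=(S(t))_{t\in\Sigma_o^*}$ of $\Theta$-valued random variables on one probability space. If $\sigma_1\cdots\sigma_\ell$ drives $G$ through $x_0,\dots,x_\ell$, then
$$L_{S/G}(\sigma_1\cdots\sigma_\ell)=\mathbb E\prod_{i=1}^{\ell}\rho_{S(P(\sigma_1\cdots\sigma_{i-1}))}(x_{i-1},\sigma_i).$$
Other strings have value $0$. A language $L$ is *achievable* if $L=L_{S/G}$ for some $S$.

This covers every device that selects a pattern after each observation, using its observations, its memory and private coins. One simply regards all the coins as tossed in advance. A supervisor is *finite-state* if it has a finite memory with a random initial state, one stochastic update matrix per observable event, and a pattern determined by the memory state.

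A pair $(t,\sigma)\in\Sigma_o^*\times\Sigma_c$ is called a *decision* of *level* $|t|$. It is *enabled* if $\sigma\in S(t)$. A string $s$ *uses* the decisions
$$A(s)=\{(P(s'),\sigma):s'\sigma\text{ is a prefix of }s,\ \sigma\in\Sigma_c\}.$$
Let $\Phi(A)$ be the probability that all decisions in $A$ are enabled. Under the blocking rule,
$$L_{S/G}(s)=L_G(s)\,\Phi(A(s)).\tag{1}$$

**Remark 1.** Call $G$ *simple* if no string of $G$ uses the same decision twice. By (1), on a simple plant the probabilistic P-supervisors generate exactly the languages of the supervisors with independent decisions. On other plants the conventions differ. The formula of [9] amounts to redrawing the pattern after unobservable events, whereas Definition 3 holds it until the next observation. All plants constructed in Section 4 visit at most one state with a controllable transition between observations, so the difference plays no role there.

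**Example 1.** Let $c$ be controllable and unobservable, and let $o$ be uncontrollable and observable. Let $G$ execute the prefixes of $coc$ and $oc$, with probability $1/2$ on each transition. The specification leaves $o$ unchanged and requires
$$L(c|\epsilon)=L(c|o)=1/4,\qquad L(c|co)=0.$$
It is not probabilistic observable, since $P(o)=P(co)$. Yet it is achievable under the blocking rule. The supervisor tosses one fair coin. On heads it enables $c$ only before $o$, and on tails only after $o$.

The example needs an unobservable controllable event, and two controllable events in one run. The next proposition, a form of Kuhn's theorem on perfect recall [21], shows that both features are essential.

**Proposition 1.** *Use the blocking rule, and let $L\subseteq L_G$. Suppose that $\Sigma_c\subseteq\Sigma_o$, or that each string of $G$ contains at most one controllable event. Then $L$ is achievable if and only if it is probabilistic controllable and observable.*

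*Proof.* In both cases $G$ is simple, so Remark 1 gives sufficiency. For necessity, (1) gives $L(\sigma|s)=L_G(\sigma|s)\Phi(A(s\sigma))/\Phi(A(s))$. The quotient is $1$ for uncontrollable $\sigma$. For controllable $\sigma$ with $L_G(\sigma|s)>0$, the set $A(s)$ is determined by $P(s)$ in the first case and is empty in the second. Hence the quotient is a scaling factor $K(P(s),\sigma)$. ∎

**Definition 4.** A plant has *delay* $D\ge0$ if any two of its strings with the same observation $t$ use the same decisions of level less than $|t|-D$.

With delay $0$, the next observation reveals which decisions have been used. With delay $1$, one more observation may be needed.

## 4 Exact Supervisory Control of PDESs

### 4.1 Universality Theorem

**Definition 5.** A *family* $H=(H_p)_{p\in[0,1]^d}$, $d\ge1$, is a fixed deterministic transition graph whose probabilities are rational functions of $p$. These have rational coefficients and denominators that do not vanish on the cube. Each $H_p$ must be a PDES once transitions of probability zero are deleted. We put
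$$\operatorname{Ach}(G,H)=\{p:L_{H_p}\text{ is achievable for }G\}.$$

**Theorem 1 (Universality Theorem).** *For $C\subseteq[0,1]^d$, the following are equivalent.*

*(a) $C$ is effectively closed.*

*(b) $C=\operatorname{Ach}(G,H)$ for some plant and family, under one of the two rules.*

*(c) $C=\operatorname{Ach}(G,H)$ under the blocking rule, where $G$ is simple and has delay $1$, $\Sigma_c=\Sigma_{uo}$, and each string contains at most two controllable events. Moreover, $H$ has the graph of $G$, its probabilities are affine in $p$, and $L_{H_p}\subseteq L_G$.*

*(d) $C=\operatorname{Ach}(G,H)$ under the renormalizing rule, where $\Sigma_c\subseteq\Sigma_o$ and each string contains at most one controllable event. Moreover, $H$ is nonterminating and has the graph of $G$.*

The proof has three steps. A specification can prescribe pairwise probabilities of successive decisions (Lemma 1). Such prescriptions can force the supervisor to run a probabilistic automaton (Lemma 2). A probabilistic automaton can test membership in $C$ (Lemma 3).

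**Definition 6.** A *pair system* consists of the following data.

- A finite deterministic automaton over an alphabet $\Gamma$. The words it can execute are called *nodes*.
- Disjoint finite sets $I_q$ of *names*, one for each state $q$, and a number $m(i)\in[0,1]$ for each name.
- For each transition $q\xrightarrow{b}q'$, a set of *constrained* pairs $(i,j)\in I_q\times I_{q'}$. Each is of one of three kinds: *disjoint*, with $m_b(j|i)=0$; *independent*, with $m_b(j|i)=m(j)$; or *equal*, with $m_b(j|i)=1$ and $m(i)=m(j)$.

A *solution* is a family of measurable sets $E_{w,i}$ in one probability space, indexed by the nodes $w$ and the names $i$ of the state reached by $w$. For all names and all constrained pairs, it must satisfy
$$\Pr(E_{w,i})=m(i),\qquad\Pr(E_{w,i}\cap E_{wb,j})=m(i)\,m_b(j|i).\tag{2}$$

**Lemma 1.** *Consider a fixed pair system whose numbers $m(i)$ are affine functions of $p$ with rational coefficients. The set of $p$ for which it has a solution can be represented both as in (c) and as in (d).*

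*Proof.* *Blocking rule.* Let the letters of $\Gamma$ be observable and uncontrollable. For each name $i$, add an unobservable controllable event $c_i$. Extend the automaton by the transitions
$$q\xrightarrow{c_i}(q,i),\qquad(q,i)\xrightarrow{b}(q,i,b),\qquad(q,i,b)\xrightarrow{c_j}\mathsf{end}.$$
Here $i\in I_q$, the letter $b$ is defined at $q$, and $(i,j)$ is constrained on that transition. Giving each transition probability $1/|\Sigma|$ defines $G$. To obtain $H_p$, multiply the probability of the first displayed transition by $m(i)$ and that of the third by $m_b(j|i)$.

The strings of $G$ have the forms $w$, $wc_i$, $wc_ib$ and $wc_ibc_j$. A string with observation $t$ thus uses no decision of level less than $|t|-1$, and all restrictions in (c) hold. Put $E_{w,i}=\{c_i\in S(w)\}$. By (1), the equality $L_{S/G}=L_{H_p}$ is precisely (2). Conversely, the same formula turns a solution into a supervisor.

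*Renormalizing rule.* In the graph above, replace each transition $x\xrightarrow{c_i}y$ by
$$x\xrightarrow{h_i}x',\qquad x'\xrightarrow{\mathsf{pass}}y,\qquad x'\xrightarrow{c_i}\mathsf{end},$$
with a new state $x'$. The events $h_i$ and $\mathsf{pass}$ are unobservable and uncontrollable, while $c_i$ is now observable and controllable. From every old state, including $\mathsf{end}$, add an observable uncontrollable event $\mathsf{stop}$ leading to $\mathsf{end}$. Let $G$ choose uniformly among the transitions at each state.

The specification differs from $G$ only at the new states. At those obtained from the first and third transitions, it gives the controllable event the respective probabilities
$$\frac{m(i)}2\qquad\text{and}\qquad\frac{m(j)-m(i)m_b(j|i)/2}{2-m(i)},$$
and it gives the remainder to $\mathsf{pass}$. These numbers lie in $[0,1]$, because $m(i)m_b(j|i)\le m(j)$ for all three kinds of pairs.

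Write $E=E_{w,i}$ and $E'=E_{wb,j}$. After $wh_i$, the controlled plant takes $c_i$ with probability $[E]/2$ and $\mathsf{pass}$ with probability $1-[E]/2$. Cancel the factors common to both languages. Agreement on the strings $wh_ic_i$ and $wh_i\,\mathsf{pass}\,b\,h_jc_j$ then reads
$$\Pr(E)=m(i),\qquad\Pr(E')-\tfrac12\Pr(E\cap E')=m(j)-\tfrac12m(i)m_b(j|i).$$
Taken over all nodes, these equations are equivalent to (2). They imply agreement on all other strings, since $\mathsf{pass}$ receives the complementary probability and the remaining steps do not depend on $S$. ∎

Let $\pi_p$ be the distribution on $\{0,\dots,d\}$ with $\pi_p(k)=p_k/d$ for $k\ge1$. Given $\zeta:\{0,\dots,d\}^2\to\{1,\dots,N\}$, let the row vector $\alpha_p$ be the law of $\zeta(J,J')$, where $J,J'$ are independent with law $\pi_p$. For matrices $T_1,\dots,T_r$ and a word $w=b_1\cdots b_\ell$, write $T_w=T_{b_1}\cdots T_{b_\ell}$.

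The vectors $\alpha_pT_w$ may take infinitely many values, but a pair system prescribes only finitely many numbers. The next lemma overcomes this by storing $\alpha_pT_w$ in the correlation between two uniform random vectors.

**Lemma 2.** *Let $T_1,\dots,T_r$ be rational doubly stochastic $N\times N$ matrices, $N\ge2$, and let $\zeta$ be given. There is a pair system as in Lemma 1 that has a solution if and only if*
$$(\alpha_pT_w)(1)\le1/N\quad\text{for all }w\in\{1,\dots,r\}^*.\tag{3}$$

*Proof.* By Birkhoff's theorem, there are $M\ge2$ and permutation matrices $\Pi_{b,l}$ with $T_b=\frac1M\sum_{l\in\mathbb Z_M}\Pi_{b,l}$. Let $e_1,\dots,e_N$ be the unit row vectors of $\mathbb Z_M^N$.

Take an automaton with a transition $\mathsf{start}$ from its initial state to a second state, which has loops $1,\dots,r$. Denote the root node by $*$, and abbreviate the node $\mathsf{start}\,w$ to $w$. We ask for two finite random variables at each node:
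$$U_*=(a_*,J),\quad V_*=(a'_*,J'),\qquad U_w=(a_w,R_w,Y_w),\quad V_w=(a'_w,R'_w).$$
The law of each tuple is prescribed as follows. Its components are independent. The vectors $a,a'$ are uniform on $\mathbb Z_M^N$, and $R,R'$ are uniform on $\mathbb Z_M$. The variables $J,J'$ have law $\pi_p$, and $Y$ is a bit with $\Pr(Y=1)=1-1/N$. We further require, with equalities holding almost surely:

1. $J$ and $J'$ are independent, $a'_*-a_*=e_{\zeta(J,J')}$, $a_\epsilon=a_*$ and $a'_\epsilon=a'_*$.
2. $R_w=R'_w$.
3. $a_{wb}=a_w\Pi_{b,R_w}$ and $a'_{wb}=a'_w\Pi_{b,R'_w}$.
4. For each $k$, the variables $a_w(k)+R_w$ and $a'_w(k)$ are independent.
5. If $Y_w=1$, then $a_w(k)=a'_w(k)$ for $k=1$.

*The requirements form a pair system.* At each state, introduce a name for each of its two variables and each nonempty subset $F$ of that variable's range. Its number $m$ is the prescribed probability of $F$, which is affine in $p$.

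From each state, add a transition $\#$ to a new state with no outgoing transitions and with copies of the same names. Declare each name equal to its copy. A constraint between two names at one node can now be placed on this transition.

Declare two names of the same variable disjoint whenever their subsets are disjoint. In a solution, the sets named by singletons then partition the space up to a null set. They define a random variable with the prescribed law. The set named by $F$ is almost surely contained in the set where this variable belongs to $F$, and it has the same probability. Hence the two coincide almost surely.

Each almost sure condition in 1–5 is a relation between two variables, at one node or at a node and its child. Impose it by declaring disjoint all pairs of singletons that violate it. Each independence condition concerns a function of $U$ and a function of $V$. Impose it by declaring their level sets independent. These level sets are not singletons, so no pair receives two kinds of constraint. Solutions therefore correspond to random variables satisfying 1–5.

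*Necessity of (3).* By 1–3, we have $a'_w-a_w=e_{Z_w}$ for some random index $Z_w$. The index $Z_\epsilon$ has law $\alpha_p$, and $e_{Z_{wb}}=e_{Z_w}\Pi_{b,R_w}$. By 4 and the uniformity of $a'_w(k)$, the variable
$$a_w(k)+R_w-a'_w(k)=R_w-[Z_w=k]$$
is uniform on $\mathbb Z_M$. On the other hand, it takes the value $l$ with probability
$$\frac1M-\Pr(R_w=l,Z_w=k)+\Pr(R_w=l+1,Z_w=k).$$
Thus $\Pr(R_w=l,Z_w=k)$ does not depend on $l$, so $R_w$ is independent of $Z_w$. By induction, $Z_w$ has law $\alpha_pT_w$. Condition 5 gives $\Pr(Z_w=1)\le\Pr(Y_w=0)=1/N$.

*Sufficiency of (3).* Choose $J$, $J'$, $a_*$ and all $R_w$ independently with their prescribed laws. Take further independent variables $\xi_w$, uniform on $[0,1]$. Define the other vectors, and $R'_w$, by 1–3. Then $a'_w=a_w+e_{Z_w}$, where $Z_w$ has law $\alpha_pT_w$. Put $Y_w=1$ exactly when
$$Z_w\ne1\quad\text{and}\quad\xi_w\le\frac{1-1/N}{\Pr(Z_w\ne1)}.$$
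The quotient is at most $1$ by (3). Hence $Y_w$ has the required law, and 5 holds.

Conditionally on all the chosen variables except $a_*$, each vector $a$ or $a'$ is a bijective image of $a_*$. It is therefore uniform and independent of those variables. Also, $R_w$ is independent of $(Z_w,Y_w)$, because $Z_w$ involves $R_v$ only for proper prefixes $v$ of $w$. So all tuples have their prescribed laws. Finally,
$$a_w(k)+R_w=a'_w(k)+\bigl(R_w-[Z_w=k]\bigr),$$
and the bracketed difference is uniform and independent of $a'_w(k)$. This gives 4. ∎

**Lemma 3.** *For every effectively closed $C\subseteq[0,1]^d$, there are $\zeta$ and rational doubly stochastic matrices such that (3) holds exactly for $p\in C$.*

This lemma combines standard constructions and is proved in Appendix A.

*Proof of Theorem 1.* Lemmas 1–3 show that (a) implies (c) and (d). Each of these implies (b).

Assume (b). Restrict languages to strings of length at most $\ell$, and let $\mathcal P_\ell$ be the convex hull of the restricted languages of deterministic supervisors. This is a computable rational polytope.

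A language $L$ is achievable if and only if its restriction lies in $\mathcal P_\ell$ for every $\ell$. Necessity is immediate. For sufficiency, consider the probability measures on the compact space $\Theta^{\Sigma_o^*}$ that reproduce $L$ up to length $\ell$. They form a decreasing sequence of nonempty weakly compact sets, which have a common element.

The set $\Omega_\ell$ of parameters whose restricted language lies outside $\mathcal P_\ell$ is semialgebraic and relatively open in the cube. By Tarski's theorem, we can enumerate all $\nu$ such that $O_\nu\cap[0,1]^d\subseteq\Omega_\ell$ for some $\ell$. Within the cube, these balls cover exactly the complement of $C$. This proves (a). ∎

### 4.2 Consequences for Verification

**Corollary 1.** *Each of the following holds under the restrictions of (c), and also under those of (d).*

1. *For a fixed plant and a fixed one-parameter family, achievability at rational parameters is $\Pi^0_1$-complete, and hence undecidable.*
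2. *The largest achievable parameter of a one-parameter family can be any $\beta\in[0,1]$ that is the limit of a computable nonincreasing sequence of rationals. In particular, it can be noncomputable.*
3. *Some rational specification is achievable, but not by any finite-state supervisor, even one with arbitrary real probabilities.*

*Proof.* For 1, remove from $[0,1]$ the open interval with center $2^{-i}$ and radius $2^{-i-2}$ whenever the $i$th Turing machine halts. Then $2^{-i}$ remains exactly when that machine does not halt. Apply Theorem 1. Membership in $\Pi^0_1$ follows from Definition 2. For 2, apply the theorem to $[0,\beta]$.

For 3, let $S$ have $k$ memory states and let the specification have $k'$ states. Then $L_{S/G}-L$ is computed by a real weighted automaton with $k|X|+k'$ states. Such a function vanishes identically if it vanishes on all strings shorter than that number [22]. For each assignment of patterns to memory states, this is a finite polynomial system in the probabilities of $S$. By Tarski's theorem, achievability by a finite-state supervisor is therefore recursively enumerable. It cannot coincide with achievability on the family in 1. ∎

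## 5 Synthesis and Optimal Control under Bounded Delay

Throughout this section the rule is blocking, $G$ has delay $D$, and $L=L_H$ satisfies $\operatorname{supp}L\subseteq\operatorname{supp}L_G$. We exclude the trivial case $\Sigma_c=\emptyset$. Like the sublanguage order of [9], our measure of error compares languages transition by transition.

**Definition 7.** A supervisor achieves $L$ *within* $\Lambda\ge1$ if $\operatorname{supp}L_{S/G}=\operatorname{supp}L$ and
$$\Lambda^{-1}L(\sigma|s)\le L_{S/G}(\sigma|s)\le\Lambda L(\sigma|s)$$
for all legal $s$ and all $\sigma\in\Sigma$. The infimum of the attainable $\Lambda$ is denoted by $\Lambda^*\in[1,\infty]$.

Exact control is the case $\Lambda=1$. By (1) and induction on the length of $s$, the definition is equivalent to
$$\Lambda^{-1}L(\sigma|s)\Phi(A(s))\le L_G(\sigma|s)\Phi(A(s\sigma))\le\Lambda L(\sigma|s)\Phi(A(s))\tag{4}$$
for all legal $s$ and all $\sigma$.

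### 5.1 A Local Description of Supervisors

Let $\mathcal T=P(\operatorname{supp}L)$. For $t\in\mathcal T$, the *window* $V_t$ consists of the decisions $(t',\sigma)$ such that $t'$ is a prefix of $t$ and $|t|-|t'|\le D$. By Definition 4, the set $W_t=A(s)\setminus V_t$ is the same for all legal $s$ with $P(s)=t$.

For $to\in\mathcal T$, we have $W_{to}=W_t\cup\Delta_{to}$ with $\Delta_{to}\subseteq V_t\setminus V_{to}$. For $B\subseteq V_t$, put $B^\sigma=B\cup\{(t,\sigma)\}$ if $\sigma\in\Sigma_c$, and $B^\sigma=B$ otherwise.

Record a decision $(t',\sigma)\in V_t$ by its event and its *age* $|t|-|t'|$. The *type* of $t$ consists of $\min(|t|,D)$ and the set of triples $(x,q,A(s)\cap V_t)$. Here $s$ ranges over the legal strings with $P(s)=t$, and $x,q$ are the states it reaches in $G,H$.

There are finitely many types. To compute the type of $to$ from that of $t$, apply $o$ to the triples where it is legal, increase the ages, remove the decisions of age $D+1$, and close under legal unobservable events. The removed decisions form $\Delta_{to}$. So the types are the states of a computable observer for $\mathcal T$.

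A *moment function* on a finite set $V$ is a function $f(B)=\Pr(B\subseteq\omega)$, where $\omega$ is a random subset of $V$. By inclusion–exclusion, $f$ is a moment function exactly when $f(\emptyset)=1$ and
$$\hat f(B):=\sum_{B\subseteq B'\subseteq V}(-1)^{|B'\setminus B|}f(B')\ge0\quad\text{for all }B.$$
In that case $\hat f(B)=\Pr(\omega=B)$. A product of moment functions is a moment function, as one sees by intersecting independent random sets. These are the usual correlation functions and thinnings of point processes [23].

**Lemma 4.** *Some supervisor achieves $L$ within $\Lambda$ if and only if there are moment functions $f_t$ on $V_t$, $t\in\mathcal T$, with the following properties.*

*(W1) For each triple $(x,q,B)$ in the type of $t$ and each $\sigma$,*
$$\Lambda^{-1}\rho_H(q,\sigma)f_t(B)\le\rho(x,\sigma)f_t(B^\sigma)\le\Lambda\rho_H(q,\sigma)f_t(B).$$

*(W2) If $to\in\mathcal T$, then $f_t(\Delta_{to})>0$, and*
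$$f_{to}(B)=f_t(\Delta_{to}\cup B)/f_t(\Delta_{to})\quad\text{for all }B\subseteq V_t\cap V_{to}.$$

*Proof.* For necessity, put $f_t(B)=\Phi(W_t\cup B)/\Phi(W_t)$. The denominator is positive because $W_t\subseteq A(s)$ for a legal $s$. Then (W1) is (4), and (W2) follows from $W_{to}=W_t\cup\Delta_{to}$.

For sufficiency, draw the initial pattern from $\hat f_\epsilon$. On observing $to$, draw the new decisions from $\hat f_{to}$, conditioned on the values already drawn on $V_t\cap V_{to}$. If that condition has probability zero, or if $to\notin\mathcal T$, disable all controllable events.

We claim that $\Phi(W_t)>0$ and $\Phi(W_t\cup B)=\Phi(W_t)f_t(B)$. This holds for $t=\epsilon$. If it holds for $t$, then $\Phi(W_{to})=\Phi(W_t)f_t(\Delta_{to})>0$. Condition on all of $W_{to}$ being enabled. By (W2), the decisions in $V_t\cap V_{to}$ then have the marginal law given by $f_{to}$. The new draw uses only these values and fresh coins, so it extends this law to $\hat f_{to}$. This proves the claim, and (W1) now gives (4). ∎

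**Theorem 2.** *For plants of delay $0$ under the blocking rule, it is decidable whether $L$ can be achieved within a given rational $\Lambda\ge1$. If so, a finite-state supervisor doing this can be computed. In particular, exact control is decidable.*

*Proof.* Successive windows are disjoint, so (W2) only asks that $f_t(\Delta_{to})>0$. This follows from (W1). Indeed, take a legal $so$ with $P(s)=t$. Start from $f_t(\emptyset)=1$ and apply the left inequality to each event of $so$ executed while the observation is $t$.

What remains is one rational linear program for each type. Given their solutions, the supervisor of Lemma 4 stores only the current type and pattern. ∎

### 5.2 Synthesis Algorithm

For $D\ge1$, condition (W2) links the windows, and Corollary 1 rules out an exact algorithm. Rounding each window separately would destroy (W2). We instead use a geometric grid, since ratios of its nonzero points remain powers of the same base.

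**Algorithm 1.** The input consists of $G$, $H$, $D$ and rational numbers $\Lambda\ge1$ and $0<\tau\le1$. Let $\rho_{\min}$ be the least positive transition probability of $H$, or $1$ if there is none.

1. Set
$$n=(2D+1)|\Sigma_c|,\quad\kappa=(\rho_{\min}/\Lambda)^n,\quad\eta=\frac{\tau}{2+\tau},\quad\gamma=\frac{(\eta/2)^n}{3},\quad\lambda=\frac{\gamma\kappa^2}{2^n}.$$
Let $\mathcal F$ consist of $0$ and all integer powers of $1+\gamma$ in $[\lambda^n(1-\eta)^n/2,\,1]$.
2. List all *positions*. A position is a type together with an $\mathcal F$-valued moment function on its window that satisfies (W1) with $(1+\tau)\Lambda$ in place of $\Lambda$.
3. Delete a position if, for some event $o$ defined at its type, no remaining position of the successor type satisfies (W2) with it. Repeat until nothing changes.
4. If no position of the initial type remains, report failure. Otherwise choose one, fix a successor for each remaining position and each defined $o$, and output the supervisor of Lemma 4.

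The output is finite-state, since it stores only a position and the decisions in the current window, with one extra state for observations outside $\mathcal T$. The following lemma is the main step in proving correctness.

**Lemma 5.** *If some supervisor achieves $L$ within $\Lambda$, then there are $\mathcal F$-valued moment functions satisfying (W2), and satisfying (W1) with $(1+\tau)\Lambda$ in place of $\Lambda$.*

*Proof.* Let $\Phi$ belong to that supervisor. A set of decisions *belongs to $t$* if it has the form $W_t\cup B$ with $B\subseteq V_t$. A set may belong to several observations. It is *covered* if it is contained in $A(s)$ for some legal $s$. We modify $\Phi(A)$ in a way that depends only on $A$, which will make (W2) automatic.

*Step 1: lower bounds.* By (4), a legal event multiplies $\Phi(A(s))$ by at least $\rho_{\min}/\Lambda$. It leaves this value unchanged if it uses no new decision. Moreover, if $s$ is legal and $P(s)=t$, then $W_t=A(s')$ for a prefix $s'$ of $s$.

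If $t'$ is a prefix of $t$ with $|t|-|t'|\le D$, then $W_t\setminus W_{t'}$ has at most $n$ elements. Hence
$$\Phi(W_t)\le\Phi(W_{t'})\le\Phi(W_t)/\kappa.\tag{5}$$
We also have
$$\Phi(A)\ge\kappa\Phi(W_t)\quad\text{if $A$ is covered and belongs to $t$}.\tag{6}$$
This is clear for $A=W_t$. Otherwise take a shortest legal $s$ with $A\subseteq A(s)$. Its last event uses a decision $(t',\sigma)\in A\cap V_t$, and $A(s)$ belongs to $t'$. Therefore $\Phi(A)\ge\Phi(A(s))\ge\kappa\Phi(W_{t'})\ge\kappa\Phi(W_t)$.

*Step 2: raising the small positive values.* Let $A$ be uncovered and belong to $t$. Let $j(A)$ be the least $j$ such that the decisions of $A$ of level at most $j$ form an uncovered set. Then $A$ contains a decision of level $j(A)$; denote its observation by $t_A$. Since $W_t$ is covered, $|t|-D\le j(A)\le|t|$.

Let $\deg A$ count the decisions of $A$ of level at least $j(A)-D$. Then $1\le\deg A\le n$. Define
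$$\psi(A)=\lambda^{\deg A}\,\Phi(W_{t_A})$$
if $A$ is uncovered and $\Phi(A)>0$, and $\psi(A)=0$ otherwise. This does not depend on $t$. Put $\Phi_1=\Phi+\psi$.

The function $\Phi_1$ has the same zeros as $\Phi$ and agrees with it on covered sets. By (5) and (6), its positive values on sets belonging to $t$ satisfy
$$\Phi_1(A)\ge\lambda^n\Phi(W_t).\tag{7}$$

Fix $t$. Suppose $A\subsetneq A'$ both belong to $t$ and $A$ is uncovered. Then $j(A')\le j(A)$, and every decision of $A'\setminus A$ has level at least $|t|-D\ge j(A')-D$. Thus $\deg A'>\deg A$, and (5) gives
$$\psi(A')\le(\lambda/\kappa)\psi(A)\le2^{-n}\psi(A).\tag{8}$$
If $\Phi(A)=0$, all terms in (8) vanish.

For $B\subseteq V_t$ with $W_t\cup B$ uncovered, put
$$\mu(B)=\sum_{B\subseteq B'\subseteq V_t}(-1)^{|B'\setminus B|}\psi(W_t\cup B'),$$
and put $\mu(B)=0$ otherwise. By (8) and $|V_t|\le n$, we have $\mu\ge0$. Supersets of uncovered sets are uncovered. Hence inclusion–exclusion gives $\sum_{B'\supseteq B}\mu(B')=\psi(W_t\cup B)$ whenever $W_t\cup B$ is uncovered.

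In particular, each $\mu(B)$ is at most $\lambda\Phi(W_t)/\kappa$, so the total mass of $\mu$ is at most $\gamma\kappa\Phi(W_t)$. Define
$$g_t(B)=\Phi(W_t\cup B)+\sum_{B'\supseteq B}\mu(B').$$
Both terms come from nonnegative measures on subsets of $V_t$. Therefore $g_t/g_t(\emptyset)$ is a moment function. Moreover,
$$\Phi_1(W_t\cup B)\le g_t(B)\le(1+\gamma)\Phi_1(W_t\cup B).\tag{9}$$
For uncovered sets the left inequality is an equality. For covered sets, use (6) and the bound on the mass of $\mu$.

*Step 3: thinning and rounding.* Let $\Phi_2(A)$ be $(1-\eta)^{|A|}\Phi_1(A)$ rounded down to an integer power of $1+\gamma$, with zero left unchanged. Put
$$f_t(B)=\Phi_2(W_t\cup B)/\Phi_2(W_t).$$
These functions satisfy (W2). By (9), we can write
$$f_t(B)=\frac{g_t(B)}{g_t(\emptyset)}\,u(B),\qquad u(B)=(1-\eta)^{|B|}\beta(B),$$
where $\beta(\emptyset)=1$ and $(1+\gamma)^{-2}\le\beta(B)\le(1+\gamma)^2$. When $g_t(B)=0$, we take $\beta(B)=1$. Since $|\beta(B)-1|\le3\gamma$,
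$$\hat u(B)\ge(1-\eta)^{|B|}\bigl(\eta^{|V_t|-|B|}-3\gamma2^n\bigr)\ge0.$$
So $u$ is a moment function, and hence so is $f_t$.

The positive values of $f_t$ are powers of $1+\gamma$ and are at most $1$. By (7), they are at least $\lambda^n(1-\eta)^n/2$. Thus $f_t$ is $\mathcal F$-valued.

*Step 4: the tolerance.* Let $s$ be legal with $P(s)=t$, and let $B=A(s)\cap V_t$. If $s\sigma$ is legal, then $A(s)$ and $A(s\sigma)$ are covered. Consequently $f_t(B^\sigma)/f_t(B)$ equals $\Phi(A(s\sigma))/\Phi(A(s))$ times a factor between $(1-\eta)/(1+\gamma)$ and $1+\gamma$. Since
$$\frac{1+\gamma}{1-\eta}\le\frac{1+\eta}{1-\eta}=1+\tau,$$
inequality (4) gives (W1) with $(1+\tau)\Lambda$.

If $s\sigma$ is illegal, then (4) gives $L_G(\sigma|s)=0$ or $\Phi(A(s\sigma))=0$. Zeros are preserved, so all terms of (W1) vanish. ∎

**Theorem 3.** *Let $G$ have delay $D$, and use the blocking rule. Algorithm 1 terminates. It either outputs a finite-state supervisor with rational probabilities that achieves $L$ within $(1+\tau)\Lambda$, or reports failure. If it reports failure, no supervisor achieves $L$ within $\Lambda$.*

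*Proof.* There are finitely many positions, so the algorithm terminates. The choices in step 4 assign to each $t\in\mathcal T$ a moment function satisfying (W1) and (W2) at tolerance $(1+\tau)\Lambda$. Lemma 4 shows that the output is correct.

Suppose some supervisor achieves $L$ within $\Lambda$. Lemma 5 then gives a set of positions that includes one of the initial type and contains all required successors. None of these is ever deleted, so the algorithm does not fail. ∎

For fixed $G$, $H$, $D$ and $\Lambda$, we have $|\mathcal F|=O(\gamma^{-1}\log(1/\lambda))$. Each type has at most $|\mathcal F|^{2^n}$ positions. The number of memory states is therefore polynomial in $1/\tau$, although the degree can be large.

**Corollary 2.** *Under the assumptions of this section, the following hold.*

1. *$L$ is achievable if and only if, for every $\tau>0$, some finite-state supervisor achieves it within $1+\tau$.*
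2. *If $\Lambda^*<\infty$, then for each rational $\tau\in(0,1]$ one can compute a number $\Lambda'\in[\Lambda^*,(1+\tau)^2\Lambda^*]$ and a finite-state supervisor that achieves $L$ within $\Lambda'$.*

*Proof.* In 1, necessity is Theorem 3 with $\Lambda=1$. For sufficiency, the approximating languages converge to $L$ pointwise. The polytopes $\mathcal P_\ell$ in the proof of Theorem 1 are closed, so $L$ is achievable.

For 2, run Algorithm 1 with $\Lambda=(1+\tau)^i$ for $i=0,1,\dots$ until it succeeds. This happens at the latest when $\Lambda>\Lambda^*$. If the first success is at $i$, then $\Lambda^*\ge(1+\tau)^{i-1}$. Take $\Lambda'=(1+\tau)^{i+1}$. ∎

## 6 Conclusions

We have studied the control of partially observed PDESs by supervisors that remember their random choices. The results can be summarized in three points.

1. Under either control rule, the achievable parameter sets of rationally parametrized specifications are exactly the effectively closed sets. Hence no decidable condition can replace probabilistic observability for these supervisors.
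2. Under the blocking rule, undecidability begins at two controllable events per run and at delay one. Lowering either number makes exact control decidable.
3. Under the blocking rule and bounded delay, the optimal tolerance, when finite, is computable to any precision. It is approached by computable finite-state supervisors that preserve the legal language exactly.

Two questions remain open. We do not know whether Theorem 3 extends to plants of unbounded delay, or whether it has an analogue for the renormalizing rule.

## Appendix A. Construction of the Matrices in Lemma 3

The proof uses the standard encoding of polynomials by weighted automata [22] and Turakainen's passage to stochastic matrices [24].

Let $\mathcal N$ define $C$, and let $\chi(\nu,y)$ be a Diophantine polynomial for $\mathcal N$. Write $z=(\nu,y)\in\mathbb N^r$. For $j,j'\in\{0,\dots,d\}$, put
$$g_{jj'}(z)=\sum_{k=1}^d\bigl(d\nu_0[j=k]-\nu_k\bigr)\bigl(d\nu_0[j'=k]-\nu_k\bigr)+\nu_{d+1}^2\bigl(\chi(z)^2-1\bigr).$$
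For independent $J,J'$ with law $\pi_p$,
$$F_p(z):=\mathbb E\,g_{JJ'}(z)=\sum_{k=1}^d(\nu_0p_k-\nu_k)^2+\nu_{d+1}^2\bigl(\chi(z)^2-1\bigr).$$
If $\chi(z)\ne0$, this is nonnegative. If $\chi(z)=0$, it is nonnegative exactly when $p\notin O_\nu$. Therefore
$$p\in C\iff F_p(z)\ge0\text{ for all }z\in\mathbb N^r.\tag{10}$$

Consider the space of rational polynomials in $z$ whose degree does not exceed the largest degree of the $g_{jj'}$. Choose a finite spanning list $\varphi_2,\dots,\varphi_{N-2}$ that includes every $g_{jj'}$. Let $\zeta(j,j')$ be an index of $g_{jj'}$ in this list.

For a word $w$ over $\{1,\dots,r\}$, let $\#w\in\mathbb N^r$ be its vector of letter counts. For each letter $b$, choose rational coefficients such that
$$\varphi_i(z+\#b)=\sum_{l=2}^{N-2}\Xi_b(i,l)\varphi_l(z).$$
Set $\Xi_b(i,1)=-\varphi_i(\#b)$, and let row $1$ be zero. Induction on the length of a nonempty word $w$ gives
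$$\Xi_w(i,1)=-\varphi_i(\#w),\qquad2\le i\le N-2.\tag{11}$$

Append an index $N-1$ whose row is zero and whose column makes every row sum zero. Then append an index $N$ whose column is zero and whose row makes every column sum zero. That row also has sum zero. No path between old indices passes through a new one, so (11) still holds.

Let $\mathbf J$ be the $N\times N$ matrix with all entries $1/N$. For a sufficiently small rational $c>0$, the matrices $T_b=\mathbf J+c\,\Xi_b$ are doubly stochastic. Since $\mathbf J^2=\mathbf J$ and $\mathbf J\Xi_b=\Xi_b\mathbf J=0$, we have $T_w=\mathbf J+c^{|w|}\Xi_w$ for nonempty $w$. By (11),
$$(\alpha_pT_w)(1)=\frac1N-c^{|w|}F_p(\#w).$$
For the empty word, $\alpha_p(1)=0$ and $F_p(0)=0$. Hence, by (10), condition (3) holds if and only if $p\in C$. ∎
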